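# PROJECTED NEWTON METHODS FOR NONCONVEX PROBLEMS WITH SIMPLE CONSTRAINTS AND A RANDOM LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a possibly nonconvex function $f$ of $n$ variables subject to bounds. We assume that the gradient and Hessian are Lipschitz continuous with a known constant and that the initial level set is bounded. Bertsekas' projected Newton method identifies the binding constraints and converges quadratically near a minimum that satisfies second order sufficiency and strict complementarity. We give a randomized search that reaches such a minimum without assuming that one exists, provided the linear term of $f$ is random on a scale $\sigma$ (for example, uniform on a small cube). With probability at least $1-\delta$ the search takes $K^{O(\log n/\log\log n)}$ iterations, where $K$ is linear in each of $n$, $1/\sigma$, $1/\delta$ and the problem constants. A further $\lceil\log_2\log_2(1/\varepsilon)\rceil$ projected Newton iterations then come within $\varepsilon$ of a strict local minimum. If $f$ is quadratic, one iteration finds it exactly. The bound is polynomial in $K$ when only polylogarithmically many variables have bounds, and when $f$ is concave in each variable separately on the unit cube.

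## 1. Introduction.

The problem treated in this paper is

$$\text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in R^n\mid b_1\le x\le b_2\}, \tag{1}$$

where $b_1^i<b_2^i$ for all $i$ and infinite bounds are allowed. Bertsekas [1] proposed solving it by the iteration

$$x_{k+1}=[x_k-\alpha_kD_k\nabla f(x_k)]^\#, \tag{2}$$

in which $[\cdot]^\#$ is projection on $X$ and $D_k$ inverts the Hessian in the variables that appear to be free. Near a local minimum that satisfies second order sufficiency and strict complementarity, the method identifies the binding constraints and becomes Newton's method. If $f$ is strongly convex and its minimum satisfies these conditions, convergence is global. It is quadratic when the Hessian is Lipschitz continuous, and finite when $f$ is quadratic [1, Propositions 3 and 4].

Later work has developed this theorem in three directions. The first weakens the hypotheses at the limit point. Strict complementarity can be exchanged for a stronger second order condition [2]–[4], and for related methods nonsingularity can be exchanged for an error bound [5], [6]. These results do not say when a nonconvex problem enters the region of fast convergence.

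The second direction gives global bounds that are polynomial in $1/\varepsilon$. Iteration (2) finds an approximately critical point in $O(\varepsilon^{-3})$ steps [7], and a projected Newton–CG method satisfies approximate second order conditions in $O(\varepsilon^{-3/2})$ steps [8]. Such bounds are exponential in the number of correct digits, and the point found need not be close to a local minimum. A worst case bound polynomial in $n$ and $\log(1/\varepsilon)$ is not expected, because finding a critical point of a quadratic on the unit cube is CLS-complete [9].

The third direction is genericity. For almost every linear perturbation of $f$, all local minima satisfy the conditions used in [1] (Spingarn and Rockafellar [10]; see [11] for algorithmic consequences of results of this type). This is a qualitative statement. An example in § 2 shows that a local minimum can have an exponentially small multiplier whichever small perturbation is chosen.

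We obtain a quantitative global theorem in the setting of smoothed analysis [12]. Let $f(x)=\varphi(x)+c'x$, where $c$ is random on a scale $\sigma$ in the sense of Assumption (B) below. The algorithm is given $f$, not $\varphi$ or $\sigma$, and must minimize $f$ itself. Let $L$ be a Lipschitz constant for the gradient and Hessian. Let $R$ bound the radius of the initial level set and the mean of $|\nabla f(x_0)|/L$, and let $m\le n$ be the number of variables with a finite bound. For $\delta\in(0,1)$ put

$$K=\max\{125,\ 20n,\ 4R,\ L/\sigma,\ 5/\delta\}. \tag{3}$$

Our main result (Proposition 5) is that, with probability at least $1-\delta$, a randomized search followed by iteration (2) comes within $\varepsilon$ of a strict local minimum, and identifies its binding constraints, in

$$K^{O(1+\log(m+1)/\log\log K)}+\lceil\log_2\log_2(1/\varepsilon)\rceil \tag{4}$$

iterations. Convexity, second order sufficiency and strict complementarity are not assumed. To our knowledge, no bound subexponential in both $n$ and $\log(1/\varepsilon)$ was known in this model, even for general quadratic $f$. For nonrandom $f$ of the same smoothness, the method retains global and quadratic convergence under the hypotheses of [1, Proposition 4].

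The search adds to $\nabla f$ a random walk that arrives at zero at a random time, and it always continues from the stored point that is best for the current perturbation. An averaging argument shows that this point moves little when the walk moves little. A dimension count then shows that the number of nearly degenerate constraints falls by a factor of order $\log K$ from one scale to the next.

Several ingredients come from earlier work. Following the best point under a random walk perturbation is an idea used by Devroye, Lugosi and Neu [15] in online optimization. Our displacement estimate is related to the isolation arguments of Beier and Vöcking [16]. The dimension count is a quantitative form of the reasoning behind [10], applied to Robinson's normal map [17]. Directions of negative curvature are classical [18]. The closest complexity results that we know concern discrete local search. With perturbed edge weights, the flip method for the maximum cut problem takes quasi-polynomial time in general [13] and polynomial time on complete graphs [14].

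The result is theoretical. The exponents are large and have not been optimized, and we work in exact real arithmetic. We do not know whether a polynomial bound holds for all $m$.

The algorithm and its analysis are in § 2. In § 3 we show that variables in which $f$ is concave can be left out of $m$, and in § 4 we specialize to quadratic programming.

As in [1], superscripts denote coordinates, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We write $\partial_if=\partial f/\partial x^i$, and $B(x)$ is the set of indices $i$ for which $x^i$ is at a bound. Logarithms are natural unless a base is shown.

## 2. Algorithms for nonconvex minimization subject to simple constraints.

Fix $x_0\in X$ and let $f$ be twice continuously differentiable on an open set containing $X$. We assume throughout:

(A) *For a known $L>0$ and all $x,y\in X$,*

$$|\nabla^2f(x)|\le L,\qquad |\nabla^2f(x)-\nabla^2f(y)|\le L|x-y|.$$

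*Moreover, for some $R$,*

$$x\in X,\quad f(x)\le f(x_0)\quad\Longrightarrow\quad |x-x_0|\le R. \tag{5}$$

The complexity bound also requires:

(B) *We have $f(x)=\varphi(x)+c'x$, where $\varphi$ and $x_0$ are nonrandom and $c$ is a random vector such that*

$$|P(c+h\in S)-P(c\in S)|\le |h|/\sigma \tag{6}$$

*for all $h\in R^n$ and all Borel sets $S$. Assumption* (A) *holds almost surely with nonrandom $L$ and $R$, and $E|\nabla f(x_0)|\le LR$.*

Inequality (6) holds for a Gaussian vector with covariance $\sigma^2I$ and for a vector uniform on a cube of side $\sigma\sqrt n$. If $X$ is bounded, (5) holds whenever $R$ is at least its diameter.

We divide $f$ by $L$. Thus, in the algorithm and the proofs, $L=1$ and $\sigma$ stands for the original $\sigma/L$. This leaves $K$ unchanged.

The condition imposed on a minimum $x^*$ in [1] is the following. For us it will be a conclusion.

(C) *The point $x^*$ is critical for problem* (1), *$\partial_if(x^*)\ne0$ for all $i\in B(x^*)$, and the Hessian at $x^*$ with respect to the variables outside $B(x^*)$ is positive definite.*

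Such a point is a strict local minimum.

A random linear term does not make (C) hold with a useful margin at every local minimum. For example, take $n\ge4$, $X=[0,1]^n$ and

$$\varphi(x)=2\sum_{i<n}x^i(1-x^i)+x^n\Big(\sum_{i<n}2^{-i}x^i-\frac12\Big),$$

and let $c$ be any vector with $|c^i|\le1/4$ for all $i$. At a vertex with $x^n=0$, the first $n-1$ partial derivatives are nonzero and have the signs required for optimality. The last one is $\sum_{i<n}2^{-i}x^i-\frac12+c^n$, and the vertex can be chosen to place it in $(0,2^{1-n}]$. That vertex is a strict local minimum with an exponentially small multiplier. We must therefore analyze the particular minimum that the algorithm selects.

**A test for quadratic convergence.** For $z\in R^n$ let $d_i(z)$ be the distance from $z^i$ to the nearest finite bound of variable $i$, with $d_i(z)=\infty$ if there is none. For $x\in X$ define

$$z(x)=x-\nabla f(x),\qquad w(x)=|x-[z(x)]^\#|,$$

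$$F(x)=\{i\mid b_1^i<z^i(x)<b_2^i\},\qquad \mu(x)=\min_i d_i(z(x)).$$

Let $\lambda(x)\le1$ be the least eigenvalue of the Hessian with respect to the variables in $F(x)$, with $\lambda(x)=1$ if $F(x)$ is empty. The point $x$ is critical exactly when $w(x)=0$. The usual descent inequality for gradient projection reads

$$f([z(x)]^\#)\le f(x)-\tfrac12w(x)^2. \tag{7}$$

We say that $x$ *passes the test* if

$$\zeta(x):=\min\{\lambda(x),\mu(x)\}>0\quad\text{and}\quad w(x)\le\frac{\lambda(x)\zeta(x)}{100}. \tag{8}$$

After the test has been passed we use the following instance of the method of [1]. Fix $\bar\varepsilon>0$ and $\beta\in(0,1)$. At $y_k\in X$, let $I_k$ consist of the indices $i$ for which $y_k^i$ is within $\min\{\bar\varepsilon,w(y_k)\}$ of its lower bound with $\partial_if(y_k)>0$, or of its upper bound with $\partial_if(y_k)<0$. Let $D_k$ be block diagonal, equal to the identity on $I_k$ and to the inverse of the reduced Hessian on the other indices. Put

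$$p_k=D_k\nabla f(y_k),\qquad y_k(\alpha)=[y_k-\alpha p_k]^\#,\qquad y_{k+1}=y_k(\alpha_k), \tag{9}$$

where $\alpha_k$ is the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(y_k)-f(y_k(\alpha))\ge\frac14\Big\{\alpha\sum_{i\notin I_k}\partial_if(y_k)p_k^i+\sum_{i\in I_k}\partial_if(y_k)\,(y_k^i-y_k^i(\alpha))\Big\}. \tag{10}$$

The first proposition is a standard Newton–Kantorovich argument adapted to this iteration.

**PROPOSITION 1.** *Let* (A) *hold and let $u\in X$ pass the test. Then iteration* (9), *started at $y_0=[z(u)]^\#$, is well defined and converges to a point $x^*$ that satisfies* (C) *and $f(x^*)\le f(u)$. For all $k\ge0$ we have $\alpha_k=1$ and*

$$B(y_k)=B(x^*),\qquad |y_{k+1}-x^*|\le\frac{|y_k-x^*|^2}{\lambda(u)},\qquad |y_k-x^*|\le2^{-2^k}. \tag{11}$$

*If $f$ is quadratic, then $y_1=x^*$.*

*Proof.* Write $F,w,\lambda,\zeta$ for the values at $u$, and let $g$ be the gradient with respect to the variables in $F$. The convex set

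$$U=\{x\mid x^i=y_0^i\ \text{for } i\notin F,\ \ |x-u|\le\zeta/4\}$$

contains $y_0$. For $x\in U$ and $i\in F$ we have $|x^i-z^i(u)|\le\zeta/4+w<\zeta/2$. Hence $x^i$ lies between its bounds, more than $\zeta/2$ from each, and $U\subset X$.

For $x\in U$ we also have $|z(x)-z(u)|\le\zeta/2$. It follows that $F(x)=F$ and $w(x)=|g(x)|$. It also follows that, for $i\notin F$, we have $\partial_if(x)\ge\zeta/2$ at a lower bound and $\partial_if(x)\le-\zeta/2$ at an upper bound. The reduced Hessian has eigenvalues at least $\lambda/2$ throughout $U$.

Consider first the pure Newton iteration in the variables $F$, started at $y_0$, and put $\theta_k=2|g(y_k)|/\lambda^2$. Since $|g(y_0)|\le2w$,

$$\theta_0\le\zeta/(25\lambda)\le1/25.$$

While the iterates remain in $U$, the Newton step $s_k$ satisfies $|s_k|\le\lambda\theta_k$ and $|g(y_{k+1})|\le|s_k|^2/2$. Thus $\theta_{k+1}\le\theta_k^2$, and the steps have total length at most $\frac{25}{24}\lambda\theta_0\le\zeta/24$. By induction all iterates lie in $U$. They converge to a point $x^*\in U$ with $g(x^*)=0$, so $x^*$ satisfies (C).

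Taylor's formula gives the second relation in (11), and the third follows from $|y_0-x^*|\le\lambda/24$. The first holds because all points of $U$ have the same binding set. For quadratic $f$ we have $g(y_1)=0$, so $y_1=x^*$.

It remains to see that (9) produces these iterates. Since $w(y_k)\le2w<\zeta/2$, the set $I_k$ is the complement of $F$, and its variables do not move. Let $q_k=-g(y_k)'s_k\ge\lambda|s_k|^2/2$. As $|s_k|\le\lambda/25$,

$$f(y_k)-f(y_{k+1})\ge q_k/2-|s_k|^3/6\ge q_k/4.$$

This is (10) with $\alpha=1$. Together with (7), it also gives $f(x^*)\le f(u)$. Q.E.D.

**The search.** We perform rounds $\ell=3,4,\dots$ until a point passes the test. In round $\ell$, let $J$ be the least nonnegative integer with $\ell^J>m$, and set

$$Q=5^\ell,\qquad T=Q^{30(J+3)},\qquad \eta=Q^{-3}T^{-1/2},\qquad \tau=Q^{15}T^{-1/2}. \tag{12}$$

Draw $N$ uniformly from $\{T+1,\dots,2T\}$ and draw standard Gaussian vectors $\xi_1,\dots,\xi_N$. All draws are independent of each other and of $f$. Define

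$$e_t=-\eta(\xi_{t+1}+\dots+\xi_N)\quad(t<N),\qquad e_t=0\quad(t\ge N),$$

and $f_t(x)=f(x)+e_t'x$. Starting with the list $S_0=\{x_0\}$, carry out the following iteration for $t=0,\dots,3T$.

*Step 1.* Let $u_t$ minimize $f_t$ over $S_t$, taking the earliest entry in case of a tie.

*Step 2.* If $t\ge N$ and $u_t$ passes the test, end the search and start (9) at $[z(u_t)]^\#$.

*Step 3.* Put $z_t=u_t-\nabla f_t(u_t)$ and $F_t=\{i\mid b_1^i<z_t^i<b_2^i\}$. Let $v_t$ be a unit eigenvector for the least eigenvalue of the Hessian at $u_t$ with respect to $F_t$, extended by zeros and chosen by a fixed measurable rule. Take $v_t=0$ if $F_t$ is empty. Form $S_{t+1}$ by appending to $S_t$ those of the points

$$[z_t]^\#,\qquad u_t+\tau v_t,\qquad u_t-\tau v_t$$

that lie in $X$ and within distance $Q$ of $x_0$.

An iteration needs at most three new function values, one gradient, one Hessian, one eigenpair and a pass through the list. The search does not use $R$, $\sigma$ or $\delta$. We first record what happens when $f$ is not random.

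**PROPOSITION 2.** *Let* (A) *hold. For any outcome of the random draws, either the search ends, or a sequence of tested points converges to a critical point that violates* (C). *In particular, the search ends if $f$ is convex and its minimum satisfies* (C).

*Proof.* Consider an unsuccessful round with $Q\ge R$. For $N\le t<3T$ we have $f_t=f$ and $f(u_t)\le f(x_0)$. By (5) and (7) the point $[z_t]^\#$ is appended to the list, so $f(u_{t+1})\le f(u_t)-w(u_t)^2/2$. Hence some tested point satisfies

$$w(u_t)^2\le2\big(f(x_0)-\min_Xf\big)/T.$$

If the search never ends, a subsequence of these points converges to a critical point $x^*$.

Suppose $x^*$ satisfied (C). Then $F(x)$ would be constant near $x^*$, and $\lambda(x)$ and $\mu(x)$ would be bounded below there by a positive number. All points of $X$ close enough to $x^*$ would pass the test, a contradiction. Q.E.D.

To analyze a round under (B) we introduce the *forward process*. Let $c_0$ have the distribution of $c$, let $\xi_1,\dots,\xi_{3T}$ be standard Gaussian vectors, and let $N$ be uniform on $\{T+1,\dots,2T\}$, all independent. Put

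$$c_t=c_0+\eta(\xi_1+\dots+\xi_t),\qquad f_t(x)=\varphi(x)-\varphi(x_0)+c_t'(x-x_0),$$

and run Steps 1 and 3 with these functions for $t=0,\dots,3T$. Here the walk continues beyond $N$, and $N$ is only a time at which we observe it. Write

$$V_t=f_t(u_t),\qquad \Gamma=V_N-\min_{y\in S_{N+1}}f_N(y)\ \ge0.$$

We consider rounds for which

$$Q\ge\max\{20n,\ 4R,\ 1/\sigma\}. \tag{13}$$

**PROPOSITION 3.** *Assume* (B) *and* (13). *Let $W$ be an integer with $1\le W\le T$, and put $\rho=\eta\sqrt W$. In the forward process,*

$$E\,\Gamma\le Q^2/T, \tag{14}$$

$$E\,[f_{N+W}(u_N)-V_{N+W}]\le Q^8\rho^2, \tag{15}$$

$$E\,|u_N-u_{N-W}|\le4Q^8\rho. \tag{16}$$

*Proof.* Let $a_t=EV_t$. Suppose that $s<t$ and that $y\in S_{s+1}$ is determined by $c_0,\dots,c_s$. The increment $c_t-c_s$ has mean zero and is independent of $y$, and $y$ remains in the list. Therefore

$$Ef_t(y)=Ef_s(y),\qquad f_t(y)\ge V_t. \tag{17}$$

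Taking $y=u_s$ shows that $a_t$ is nonincreasing.

We have $a_0=0$ and $V_t\ge-Q|\nabla f_t(x_0)|-Q^2/2$. Also

$$E|\nabla f_t(x_0)|\le R+\eta\sqrt{3nT}\le Q/2.$$

Hence $a_{3T}\ge-Q^2$. For integers $0\le W_1,W_2\le T$, each decrement $a_t-a_{t+1}$ occurs in $a_{N-W_1}-a_{N+W_2}$ for at most $W_1+W_2$ values of $N$. Thus

$$E\,[a_{N-W_1}-a_{N+W_2}]\le(W_1+W_2)Q^2/T. \tag{18}$$

Condition on $N$ and apply (17) to a minimizer of $f_N$ over $S_{N+1}$. This gives $E[\Gamma\mid N]\le a_N-a_{N+1}$, and (14) follows. Since $WQ^2/T=Q^8\rho^2$, the choice $y=u_N$ gives (15). The choice $y=u_{N-W}$ gives

$$E\,[f_{N+W}(u_{N-W})-V_{N+W}]\le2Q^8\rho^2.$$

The quantities in brackets here and in (15) are nonnegative, so

$$E\,|f_{N+W}(u_N)-f_{N+W}(u_{N-W})|\le3Q^8\rho^2.$$

Given $N,c_0,\dots,c_N$, the difference on the left is Gaussian with standard deviation $\rho|u_N-u_{N-W}|$. Whatever its mean, its expected absolute value is at least $\sqrt{2/\pi}$ times this standard deviation. Since $3\sqrt{\pi/2}<4$, we obtain (16). Q.E.D.

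The next proposition is the central step. There may be exponentially many faces of $X$, but by (16) only a few of them can be reached in a short time.

**PROPOSITION 4.** *Assume* (B) *and* (13). *In round $\ell$ of the search, run regardless of the outcome of earlier rounds, $u_N$ passes the test with probability at least $1-4/Q$. The probability is over $c$ and the draws of that round.*

*Proof.* (a) *Reduction to the forward process.* In the actual round put $c_t=c+e_t$. Then $c_t=c_0+\eta(\xi_1+\dots+\xi_t)$ for $t\le N$, and $c_N=c$. Given $N,\xi_1,\dots,\xi_N$, the distribution of $c_0$ is that of $c$ translated by $e_0$. By (6), the probability of any event determined by $(N,\xi_1,\dots,\xi_N,c_0)$ differs from its probability in the forward process by at most

$$E|e_0|/\sigma\le\eta\sqrt{2nT}/\sigma\le1/Q.$$

Additive constants in $f_t$ do not affect the steps, so $u_N$ is the same function of these data in both processes.

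Let $\mathcal L$ be the event that $f_N$ satisfies (5). It has probability one in the actual round. It therefore suffices to prove that, in the forward process,

$$P(\mathcal L\text{ holds and }u_N\text{ fails the test for }f_N)\le3/Q. \tag{19}$$

We work with the forward process from now on.

(b) *The scales.* For $j=0,\dots,J$ define

$$\rho_j=Q^{-15(j+2)},\qquad r_j=Q^{10}\rho_j,\qquad t_j=N-\rho_j^2/\eta^2.$$

The number $\rho_j^2/\eta^2=Q^{30(J-j)+36}$ is an integer not exceeding $T$. Note that $\rho_J=\tau$, $r_j\le Q^{-20}$ and $J+1\le2n$.

Both $|u_N-u_{t_j}|$ and $|z_N-z_{t_j}|$ are at most $2|u_N-u_{t_j}|+|c_N-c_{t_j}|$. By (16), this quantity has mean at most $9Q^8\rho_j$. Markov's inequality and (14) show that

$$\Gamma\le Q^3/T,\qquad |u_N-u_{t_j}|\le r_j,\qquad |z_N-z_{t_j}|\le r_j\quad(0\le j\le J), \tag{20}$$

except with probability at most $1/Q+18n/Q^2\le2/Q$. Let $\mathcal A$ be the event that $\mathcal L$ and (20) both hold.

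Put $w_N=|u_N-[z_N]^\#|$. On $\mathcal A$, relations (5) and (7) imply $[z_N]^\#\in S_{N+1}$. Hence

$$w_N\le\sqrt{2\Gamma}\le Q^2T^{-1/2}=Q^{-13}\rho_J. \tag{21}$$

Let $H_j=\nabla^2\varphi(u_{t_j})$, and define on $R^n$ the map

$$\Psi_j(z)=[z]^\#-z-\nabla\varphi(u_{t_j})-H_j([z]^\#-u_{t_j}).$$

It is Lipschitz continuous with constant 2. From $c_N=u_N-z_N-\nabla\varphi(u_N)$ and Taylor's formula we obtain, on $\mathcal A$,

$$|c_N-\Psi_j(z_N)|\le2w_N+r_j^2/2\le Q^{-10}\rho_j. \tag{22}$$

Call $(N,c_0,\dots,c_{t_j})$ the *history at scale $j$*. It determines $u_{t_j}$, $z_{t_j}$ and $\Psi_j$. Given this history, $c_N$ is Gaussian with covariance $\rho_j^2I$. Projecting on $k$ orthonormal normal directions, we see that any affine subspace $M$ of dimension at most $n-k$ determined by the history satisfies

$$P\big(\operatorname{dist}(c_N,M)\le Q^{-3}\rho_j\ \big|\ \text{history at scale }j\big)\le Q^{-3k}. \tag{23}$$

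(c) *Strict complementarity.* Let $k_j$ be the number of indices $i$ with $d_i(z_{t_j})\le2r_j$. Then $k_0\le m$.

The finite bounds of a variable divide the real line into at most five pieces, each a point or an open interval. Call a product of such pieces a *cell*. The map $\Psi_j$ is affine on each cell, so the image of a cell lies in an affine subspace of no greater dimension. At most $5^{k_j}$ cells meet the closed ball of radius $2r_j$ about $z_{t_j}$.

For $j<J$ put $k=\lfloor k_j/\ell\rfloor+1$. Let $\mathcal Z_j$ be the event that $c_N$ lies within $Q^{-3}\rho_j$ of the image under $\Psi_j$ of some cell that meets this ball and has dimension at most $n-k$. (The event is empty if $k>n$.) The integer $k$ and this family of images are determined by the history at scale $j$. Since $5^{k_j}\le Q^k$, inequality (23) bounds the conditional probability of $\mathcal Z_j$ by $Q^{-2k}$. Thus

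$$P(\mathcal Z_j)\le Q^{-2}. \tag{24}$$

Suppose that $\mathcal A$ holds and $k_{j+1}\ge k$. Each index counted by $k_{j+1}$ satisfies $d_i(z_N)\le3r_{j+1}$. Move these coordinates of $z_N$ to their nearest bounds, and call the result $\tilde z$. Then

$$|\tilde z-z_N|\le3\sqrt n\,r_{j+1}\le r_j.$$

So $\tilde z$ lies within $2r_j$ of $z_{t_j}$, in a cell of dimension at most $n-k$. By (22),

$$|c_N-\Psi_j(\tilde z)|\le Q^{-10}\rho_j+6\sqrt n\,Q^{-5}\rho_j\le Q^{-3}\rho_j,$$

and therefore $\mathcal Z_j$ occurs.

Consequently, on $\mathcal A$ and outside $\mathcal Z_0,\dots,\mathcal Z_{J-1}$, we have $k_{j+1}\le k_j/\ell$ for every $j<J$. Then $k_J\le m/\ell^J<1$, so $k_J=0$. By (20), the points $z_N$ and $z_{t_J}$ lie in the same open cell, and

$$F_N=F_{t_J},\qquad d_i(z_N)>r_J\quad\text{for all }i. \tag{25}$$

(d) *Nonsingularity.* Suppose that the submatrix of $H_J$ indexed by $F_{t_J}$ has an eigenvalue $\nu$ with $|\nu|\le Q^{-14}$. Choose such an eigenvalue and a unit eigenvector $v$, extended by zeros, as functions of the history at scale $J$. Let $\mathcal Z_J$ be the event that such an eigenvalue exists and

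$$|v'(c_N-\Psi_J(z_{t_J}))|\le Q^{-3}\rho_J.$$

By (23), $P(\mathcal Z_J)\le Q^{-3}$.

Assume from now on that $\mathcal A$ holds and that none of $\mathcal Z_0,\dots,\mathcal Z_J$ occurs. If $\nu$ existed, then, because $z_N$ and $z_{t_J}$ lie in the same open cell,

$$|v'(\Psi_J(z_N)-\Psi_J(z_{t_J}))|=|\nu\,v'(z_N-z_{t_J})|\le Q^{-4}\rho_J.$$

With (22) this would imply $\mathcal Z_J$. So no such eigenvalue exists. Since $|u_N-u_{t_J}|\le Q^{-20}$, every eigenvalue of the Hessian at $u_N$ with respect to $F_N$ has modulus at least $Q^{-15}$.

(e) *Positive definiteness.* Suppose the least of these eigenvalues is at most $-Q^{-15}$. For $i\in F_N$ we have $|u_N^i-z_N^i|\le w_N$, and $w_N+\tau\le r_J$. By (25), both points $u_N\pm\tau v_N$ lie in $X$. Let $y$ be one of them with $\nabla f_N(u_N)'(y-u_N)\le0$. Since $\tau\le Q^{-30}$,

$$V_N-f_N(y)\ge\frac{Q^{-15}\tau^2}{2}-\frac{\tau^3}{6}\ge\frac{Q^{-15}\tau^2}{4}=\frac{Q^{15}}{4T}.$$

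By (5) we have $y\in S_{N+1}$. This contradicts the bound on $\Gamma$ in (20).

Thus, for the function $f_N$, we have $\lambda(u_N)\ge Q^{-15}$ and $\zeta(u_N)\ge r_J$. Using (21),

$$\frac{\lambda(u_N)\zeta(u_N)}{100}\ge\frac{Q^{-5}\rho_J}{100}\ge w_N,$$

so $u_N$ passes the test. The events $\mathcal Z_j$ have total probability at most $(J+1)Q^{-2}\le1/Q$. Adding the probability that (20) fails gives (19). Q.E.D.

We can now state the main result.

**PROPOSITION 5.** *Let* (B) *hold. With probability one the search ends, and the projected Newton iteration* (9) *converges quadratically to a strict local minimum $x^*$ that satisfies* (C) *and $f(x^*)\le f(x_0)$. Moreover:*

(a) *For every $\delta\in(0,1)$, with $K$ given by* (3), *the number of search iterations is, with probability at least $1-\delta$, at most*

$$8\,(5K)^{\,120+30\log(m+1)/\log\log_5K}. \tag{26}$$

(b) *All iterates of* (9) *have the binding set $B(x^*)$. For $0<\varepsilon\le1/2$ we have $|y_k-x^*|\le\varepsilon$ whenever $k\ge\log_2\log_2(1/\varepsilon)$.*

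(c) *If $f$ is quadratic, then $y_1=x^*$.*

*Proof.* By Proposition 4, for every $\ell$ satisfying (13), the search continues beyond round $\ell$ with probability at most $4\cdot5^{-\ell}$. Hence it ends almost surely. Each tested point minimizes $f$ over a list that contains $x_0$, so Proposition 1 gives all assertions except (a).

For (a), let $\bar\ell=\lceil\log_5K\rceil\ge3$. Then $K\le5^{\bar\ell}\le5K$, so round $\bar\ell$ satisfies (13), and the search ends by that round with probability at least $1-\delta$. In round $\ell$ we have $J\le1+\log(m+1)/\log\ell$. Since $\ell/\log\ell$ is increasing for $\ell\ge3$, a round $\ell\le\bar\ell$ has at most

$$4T\le4\cdot5^{120\ell}\cdot5^{30\bar\ell\log(m+1)/\log\bar\ell}$$

iterations. Summing over $\ell\le\bar\ell$ gives (26). Q.E.D.

Because $m\le n\le K$, the exponent in (26) is $O(\log n/\log\log n)$. It is bounded by a constant when $m$ is at most a fixed power of $\log K$, and in particular for unconstrained problems.

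## 3. Extension to problems with concave variables.

Suppose we know a set $I_c$ of indices such that

$$b_2^i-b_1^i\ge1,\qquad \frac{\partial^2f(x)}{(\partial x^i)^2}\le0\qquad\text{for all }x\in X,\ i\in I_c. \tag{27}$$

We modify the search in two ways. First, $m$ now counts only the variables outside $I_c$ that have a finite bound. Second, Step 3 also appends the points obtained from $u_t$ by changing one coordinate $i\in I_c$ by $\pm\frac12$, provided they lie in $X$ and within distance $Q$ of $x_0$. This adds at most $2n$ function values to an iteration.

**PROPOSITION 6.** *Under* (B) *and* (27), *Proposition 5 holds for the modified search with the new value of $m$.*

*Proof.* The proof of Proposition 3 is unaffected by the additional points. The proof of Proposition 4 used the definition of $m$ only through $m\le n$ and $k_0\le m$. We show that $k_0\le m$ still holds on $\mathcal A$, outside an event of probability at most $1/Q$. A round satisfying (13) then fails with probability at most $5/Q$, which suffices because $K\ge5/\delta$.

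In the forward process, let $\mathcal Y$ be the event that some $y\in S_{N+1}$ satisfies

$$|y-u_N|=\tfrac12,\qquad f_N(y)\le V_N+2r_0.$$

This event, and the earliest such $y$, are determined by $N,c_0,\dots,c_N$. Take $W=Q^{-24}T$, so that $\rho=\eta\sqrt W=Q^{-15}$. On $\mathcal Y$,

$$f_{N+W}(u_N)-V_{N+W}\ge\max\{0,\ (c_{N+W}-c_N)'(u_N-y)-2r_0\}.$$

Since $r_0=Q^{-20}$, the conditional mean of the right side is at least $\rho/(2\sqrt{2\pi})-2r_0\ge\rho/6$. By (15),

$$P(\mathcal Y)\le6Q^8\rho\le1/Q.$$

Now suppose that $\mathcal A$ holds and that some $i\in I_c$ is counted by $k_0$. Then $d_i(z_N)\le3r_0$, and by (21)

$$|\partial_if_N(u_N)|=|u_N^i-z_N^i|\le w_N+3r_0\le4r_0.$$

By (27), changing $u_N^i$ by $\frac12$ in one of the two directions gives a point $y\in X$. Concavity in this variable gives $f_N(y)\le V_N+2r_0$. Also $|y-x_0|\le R+\frac12\le Q$, so $y\in S_{N+1}$ and $\mathcal Y$ occurs. Hence $k_0\le m$ on $\mathcal A$ outside $\mathcal Y$. Q.E.D.

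If $X=[0,1]^n$ and $f$ is concave in each variable separately, as every multilinear polynomial is, then $m=0$ and (26) is polynomial in $K$.

## 4. Application in nonconvex quadratic programming.

The finite termination result of [1] applies to a positive definite quadratic whose minimum satisfies strict complementarity. Consider instead

$$\text{minimize }\ \tfrac12x'Hx+(\bar c+\sigma\xi)'x\quad\text{subject to } x\in[0,1]^n. \tag{28}$$

Here $n\ge3$, $H$ is any symmetric matrix, the entries of $H$ and $\bar c$ lie in $[-1,1]$, $0<\sigma\le1$, and $\xi$ is a standard Gaussian vector. The matrix $H$ is not perturbed and may be singular or indefinite.

**PROPOSITION 7.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the method of § 3 started at $x_0=0$ finds an exact strict local minimum of* (28) *in*

$$\big(n/(\sigma\delta)\big)^{O(\log n/\log\log n)}$$

*iterations. If $H$ has at most $(\log n)^p$ positive diagonal entries, where $p\ge0$, the bound is $(n/(\sigma\delta))^{O(p+1)}$.*

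*Proof.* Assumption (B) holds with $L=n$ and $R=2\sqrt n$. Thus $K=O(n/(\sigma\delta))$ and $K\ge20n$. Apply Proposition 6 with $I_c=\{i\mid H^{ii}\le0\}$, for which $m$ is the number of positive diagonal entries. The conclusion follows from parts (a) and (c) of Proposition 5. Q.E.D.

The list in each round contains at most $2n+3$ new points per iteration. Bounds of the same form therefore hold for the total number of arithmetic operations, random draws and eigenpair computations.

## REFERENCES

[1] D. P. BERTSEKAS, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[2] M. LESCRENIER, *Convergence of trust region algorithms for optimization with bounds when strict complementarity does not hold*, SIAM J. Numer. Anal., 28 (1991), pp. 476–495.

[3] F. FACCHINEI, J. JÚDICE AND J. SOARES, *An active set Newton algorithm for large-scale nonlinear programs with box constraints*, SIAM J. Optim., 8 (1998), pp. 158–186.

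[4] C.-J. LIN AND J. J. MORÉ, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999), pp. 1100–1127.

[5] H. WU AND Y. XIE, *On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method*, arXiv:2504.12260, 2025.

[6] C.-P. LEE AND S. J. WRIGHT, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[7] H. WU AND Y. XIE, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

[8] Y. XIE AND S. J. WRIGHT, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.

[9] J. FEARNLEY, P. W. GOLDBERG, A. HOLLENDER AND R. SAVANI, *The complexity of computing KKT solutions of quadratic programs*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[10] J. E. SPINGARN AND R. T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

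[11] D. DAVIS AND D. DRUSVYATSKIY, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022), pp. 561–606.

[12] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[13] M. ETSCHEID AND H. RÖGLIN, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms, 13 (2017).

[14] O. ANGEL, S. BUBECK, Y. PERES AND F. WEI, *Local max-cut in smoothed polynomial time*, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[15] L. DEVROYE, G. LUGOSI AND G. NEU, *Random-walk perturbations for online combinatorial optimization*, IEEE Trans. Inform. Theory, 61 (2015), pp. 4099–4106.

[16] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

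[17] S. M. ROBINSON, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[18] J. J. MORÉ AND D. C. SORENSEN, *On the use of directions of negative curvature in a modified Newton method*, Math. Programming, 16 (1979), pp. 1–20.
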